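\documentclass[10pt,technote,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Ph}{\mathcal{P}_h}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title{Moments Are an Asymptotically Optimal Description of a Distributed Input Delay for LTI Stabilization of Plants with Real Unstable Poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how much has to be known about a distributed input delay in order to compensate it by linear time-invariant (LTI) feedback. The plant matrices are known and stabilizable, the unstable eigenvalues are real, and the largest of them is $p>0$. All inputs share one unknown delay distribution on $[0,h]$. As $h\to\infty$, the exact values of its first $\gamma ph+O(\ln h)$ moments suffice to design a stabilizing filtered predictor feedback, where $\gamma=0.856\ldots$ solves an explicit equation. Conversely, every continuous description of the distribution, linear or not, needs at least $\gamma ph-O(\sqrt{h\ln h})$ real numbers, whatever LTI controller is designed from it. The delay margin attainable with $d$ moments is therefore asymptotic to $(1.168\ldots)\,d/p$. We also prove that the least number of LTI controllers that between them stabilize all distributions has logarithm $(e^2+4)(ph)^2/16+O(h\ln h)$.
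\end{abstract}

\section{Notation}

The open right half-plane is $\mathbb C_+$, and $H^\infty$ is the space of bounded holomorphic functions on it. The supremum of $\Vert f\Vert$ over the imaginary axis is $\Vert f\Vert_\infty$. Vectors and sequences carry the Euclidean norm, and $\ln^+=\max\{\ln,0\}$. An eigenvalue is called unstable if its real part is nonnegative.

The set of Borel probability measures on $[0,h]$ is $\Ph$. The moments of $\mu\in\Ph$ are $\int\tau^j\,d\mu(\tau)$, $j=1,2,\dots$, and its transform is
\[
m_\mu(s)=\int_0^h e^{-s\tau}\,d\mu(\tau).
\]

Asymptotic statements refer to $h\to\infty$. The constants in $O(\cdot)$ and $h^{O(1)}$, and the threshold above which $h$ is large enough, depend only on the plant matrices. They never depend on a distribution or on a controller.

\section{Introduction}

\subsection{The problem}

We study the plant
\begin{equation}\label{plant}
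\dot x(t)=Ax(t)+B\int_0^h u(t-\tau)\,d\mu(\tau),
\end{equation}
where $x\in\mathbb R^n$, $u\in\mathbb R^r$, the matrices $A$ and $B$ are known, and $\mu\in\Ph$ is not. A \emph{controller} is a law $u=-C(s)x$ with $C$ meromorphic in $\mathbb C_+$. It \emph{stabilizes} $\mu$ if
\begin{equation}\label{block}
\begin{pmatrix} sI-A&-Bm_\mu(s)\\ C(s)&I\end{pmatrix}^{-1}\in H^\infty .
\end{equation}
Neither the order nor the structure of $C$ is restricted.

A predictor feedback for (\ref{plant}) is written in terms of the whole measure $\mu$, whereas identification delivers finitely many numbers. Call a map $\Phi$ defined on $\Ph$ \emph{sufficient} if, for each level set of $\Phi$, some controller stabilizes all distributions in that set. We ask:
\begin{itemize}
\item how many real numbers a sufficient continuous map must produce, and which numbers are best;
\item how many distinct values a sufficient map must take.
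\end{itemize}

\begin{assumption}\label{A}
The pair $(A,B)$ is stabilizable, the unstable eigenvalues of $A$ are real, and the largest of them, $p$, is positive.
\end{assumption}

For all other plants the questions degenerate. If $\zeta$ is a nonreal unstable eigenvalue and $h\ge\pi/|\im\zeta|$, then a suitable distribution on the two points $0$ and $\pi/|\im\zeta|$ has $m_\mu(\zeta)=0$, and nothing stabilizes it. If a stabilizable plant has no unstable eigenvalue other than zero, then one controller serves all of $\Ph$ (see the remark after Lemma \ref{L_red}).

\subsection{Previous results overview}

One line of work starts from a \emph{given controller}. Predictor feedback for distributed delays goes back to Manitius and Olbrot \cite{mani} and Artstein \cite{arts}. A Lyapunov analysis is in \cite{beki}, and an adaptive version is in \cite{zhu}. Our starting point is the theorem of Ponomarev \cite{pono}: the feedback remains stabilizing when the kernel of Artstein's transformation is perturbed slightly in $L^2$. This is a sufficient condition for one design, and it leaves open what accuracy the plant itself demands. Moments have been used to analyze scalar equations with a distributed delay, both to approximate stability regions \cite{camp} and to obtain conditions in terms of the mean \cite{bern}.

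Another line concerns the \emph{best possible controller}, for one discrete delay. Middleton and Miller \cite{midd} showed that no LTI controller gives a single-loop plant with a real pole $p>0$ a delay margin above $2/p$. Lower bounds on the margin follow from small-gain and interpolation arguments \cite{qi,ring}. Time-varying controllers escape this limitation \cite{mill}, and our lower bounds likewise concern LTI controllers only.

Measuring plant information by dimension and entropy was proposed by Zames \cite{zame}. Finite families of controllers that cover an uncertainty set were constructed by Anderson \emph{et al.} \cite{ande}. We know of no earlier determination of either quantity for an unknown delay distribution.

\subsection{Summary of the note}

Let $\lambda_*=1.712\ldots$ be the root in $[1,2]$ of
\begin{equation}\label{root}
\lambda\ln\big(\lambda+\sqrt{\lambda^2+3}\big)=\sqrt{\lambda^2+3},
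\end{equation}
and put
\[
\gamma=\frac{\lambda_*}{2}=0.856\ldots,\qquad \kappa=\frac{e^2+4}{16}.
\]
The \emph{main result} is Theorem \ref{T_dim}. Under Assumption \ref{A}, the first $\gamma ph+O(\ln h)$ moments are sufficient, and every sufficient continuous map has at least $\gamma ph-O(\sqrt{h\ln h})$ components. Thus no continuously fitted parametric model of the delay improves on the moments to leading order. Theorem \ref{T_ent} answers the second question under the same assumption: the logarithm of the least number of values is $\kappa(ph)^2+O(h\ln h)$. For comparison, Corollary \ref{C_test} shows that the test of \cite{pono} needs exponentially many moments already for a scalar plant.

Section III constructs the controller. Section IV shows that the distributions stabilized by any one controller form a thin set. Section V derives the theorems.

Several tools are borrowed. Lemma \ref{L_pois} is a Poisson integral constraint of the kind found in \cite{freu,boyd}. Lemmas \ref{L_rho} and \ref{L_disc} use Rakhmanov's constrained equilibrium measures \cite{rakh}, represented as superpositions in the manner of \cite{buya}. Lemma \ref{L_rig} adapts the potential-theoretic approach of Eremenko and Sodin to Picard-type theorems \cite{erem}. These lemmas are proved in full. Gromov's waist theorem \cite{grom} is stated in Section V and used without proof.

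In all lemmas and proofs, time is rescaled so that $p=1$. This replaces $h$ by $ph$.

\section{Filtered predictor feedback}

\subsection{Reduction}

We place a scalar filter after Artstein's transformation. Low-pass filters were used in \cite{mond} to make the implementation of a predictor safe. Here the filter is shaped to suppress the effect of the unknown part of $\mu$.

\begin{lemma}\label{L_red}
There is $\varepsilon_0>0$, depending only on $A$ and $B$, with the following property. Let $\hat\mu\in\Ph$ have transform $\hat m$. Let $\phi$ be a real, stable, strictly proper rational function such that $\phi\hat m-1$ vanishes at every unstable eigenvalue of $A$ to its algebraic multiplicity. Then one controller exponentially stabilizes every $\mu\in\Ph$ with $\Vert\phi\,(m_\mu-\hat m)\Vert_\infty<\varepsilon_0$.
\end{lemma}

\begin{IEEEproof}
The stable part of $x$ decays exponentially whenever $u$ does, so we may assume that all eigenvalues of $A$ are unstable. Fix $F$ such that $A_F=A+BF$ is Hurwitz. Introduce
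\begin{equation}\label{y}
y(t)=x(t)+\int_{-h}^0\hat Q(\theta)u(t+\theta)\,d\theta,\qquad
\hat Q(\theta)=\int_{[-\theta,h]}e^{-A(\tau+\theta)}B\,d\hat\mu(\tau).
\end{equation}
Along (\ref{plant}),
\[
\dot y=Ay+\hat m(A)Bu+Bw,\qquad w(t)=\int_0^hu(t-\tau)\,d(\mu-\hat\mu)(\tau).
\]
Let $(A_\phi,B_\phi,C_\phi)$ realize $\phi I_r$ with $A_\phi$ Hurwitz, and set
\[
\Theta=-\int_0^\infty e^{-At}\hat m(A)BC_\phi e^{A_\phi t}\,dt .
\]
Then $\Theta A_\phi-A\Theta=\hat m(A)BC_\phi$ and $-\Theta B_\phi=\phi(A)\hat m(A)B=B$. The controller is
\begin{equation}\label{control}
\dot\eta=A_\phi\eta+B_\phi F(y-\Theta\eta),\qquad u=C_\phi\eta .
\end{equation}
The variable $\xi=y-\Theta\eta$ obeys $\dot\xi=A_F\xi+Bw$. Hence $(\xi,\eta)$ solves a retarded equation with characteristic function
\[
\det(sI-A_F)\,\det(sI-A_\phi)\,\det\big(I-\phi\,(m_\mu-\hat m)F(sI-A_F)^{-1}B\big).
\]
Take $\varepsilon_0=1/\Vert F(sI-A_F)^{-1}B\Vert_\infty$. By the maximum principle this function has no zeros with $\re s\ge0$. So $\xi$, $\eta$, $u$ and $x$ decay exponentially. Disturbances in the state equation or at the plant input are additive inputs to the equation for $\xi$, which gives (\ref{block}).
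\end{IEEEproof}

\textit{Remark:} The proof uses only stabilizability. If zero is the only unstable eigenvalue, take $\hat m=1$ and $\phi=1-s^n/(s+\varepsilon)^n$. Then $\Vert\phi\,(m_\mu-1)\Vert_\infty\le n\varepsilon h$ for all $\mu\in\Ph$, so one controller with small $\varepsilon$ is enough.

\subsection{Choice of the filter}

Put
\[
E(s)=1-e^{(1-s)h},\qquad \omega_k=2\pi k/h,\qquad s_k=1+i\omega_k\quad(k\in\mathbb Z).
\]
The $s_k$ are the zeros of $E$, and $E'(s_k)=h$. The filter will vanish at some of the points $-s_k$. They are selected according to the density
\[
\rho_\lambda(y)=\frac1\pi\left(1-\frac{|y|\sqrt{\max\{1+y^2-\lambda^2,\,0\}}}{1+y^2}\right),\qquad 1\le\lambda\le2 .
\]
It is even, equals $1/\pi$ when $1+y^2\le\lambda^2$, and satisfies $0\le\pi\rho_\lambda\le\min\{1,\lambda^2/(1+y^2)\}$.

\begin{lemma}\label{L_rho}
The density $\rho_\lambda$ has mass $\lambda$. For real $x$,
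\begin{equation}\label{pot}
\int\ln|x-y|\,\rho_\lambda(y)\,dy\ge\lambda\ln|1+ix|,
\end{equation}
with equality if $1+x^2\ge\lambda^2$. The integrals $I_j(\lambda)=\int\ln|j+iy|\,\rho_\lambda(y)\,dy$ are
\[
I_1=\lambda\ln2\lambda-\lambda+1,\qquad
I_2=\lambda\ln\big(\lambda+\sqrt{\lambda^2+3}\big)-\sqrt{\lambda^2+3}+2 .
\]
In particular $I_1(e/2)=1$, $I_2(\lambda_*)=2$, $I_1'\ge\ln2$ and $I_2'\ge\ln3$. Finally,
\begin{equation}\label{energy}
\iint\ln|x-y|\,\rho_\lambda(x)\rho_\lambda(y)\,dx\,dy=\lambda^2\ln2\lambda-\frac{\lambda^2-1}{2},
\end{equation}
which equals $2\kappa$ at $\lambda=e/2$.
\end{lemma}

\begin{IEEEproof}
For $t\ge1$, let $\xi$ have the Cauchy density $t/(\pi(t^2+\xi^2))$, and let $\varpi_t$ be the law of $\operatorname{sign}(\xi)\sqrt{\xi^2+t^2-1}$. Its density is
\[
\frac{t|y|}{\pi(1+y^2)\sqrt{1+y^2-t^2}}\qquad\text{on }\{1+y^2>t^2\}.
\]
Put $\varpi_t=\varpi_1$ for $t<1$. Integration in $t$ gives $\rho_\lambda(y)\,dy=\int_0^\lambda\varpi_t\,dt$.

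By the Poisson formula, $\mathbb E\ln|\xi-\zeta|=\ln|\zeta+it|$ for $\im\zeta\ge0$. Hence, for $t\ge1$,
\[
\int\ln|j+iy|\,d\varpi_t=\ln\big(t+\sqrt{t^2+j^2-1}\big),\qquad
\int\ln|x-y|\,d\varpi_t=\tfrac12\,\mathbb E\ln\big|\xi^2-(1+x^2-t^2)\big| .
\]
The last expression equals $\ln|1+ix|$ if $1+x^2\ge t^2$. Otherwise it is at least $\ln t>\ln|1+ix|$. Integrating in $t$ proves (\ref{pot}) and the formulas for $I_j$. The same identities give $\iint\ln|x-y|\,d\varpi_t\,d\varpi_{t'}=\ln(2\max\{1,t,t'\})$, and (\ref{energy}) follows.
\end{IEEEproof}

\begin{lemma}\label{L_disc}
Let $0\le\sigma(y)\le\min\{h/(2\pi),\,h^6/(1+y^2)\}$. There is a set $\Lambda$ of $N=\int\sigma+O(1)$ integers from $[-h^7,h^7]$ such that, uniformly in $s\in\mathbb C$,
\begin{equation}\label{disc}
\sum_{k\in\Lambda}\ln\frac{\max\{|s-s_k|,1/h\}}{1+|s|}=\int\ln\frac{|s-1-iy|}{1+|s|}\,\sigma(y)\,dy+O(\ln h).
\end{equation}
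The set contains $0$ and every $k$ such that $\sigma=h/(2\pi)$ on $[-|\omega_k|,|\omega_k|]$. It is symmetric if $\sigma$ is even. Adding $O(1)$ integers from $[-h^7,h^7]$ preserves (\ref{disc}).
\end{lemma}

\begin{IEEEproof}
Include $0$. Include $k\in[1,h^7]$ if the integer part of $\int_0^{\omega_k}\sigma$ exceeds that of $\int_0^{\omega_{k-1}}\sigma$, and treat negative $k$ in the mirror way. The mass between consecutive $\omega_k$ is at most $1$, and the mass outside $|y|\le2\pi h^6$ is $O(1)$. So on every interval the number of selected $\omega_k$ differs from the mass by $O(1)$.

On $|y|\le2\pi h^6$, the function $\ln\big(\max\{|s-1-iy|,1/h\}/(1+|s|)\big)$ is $O(\ln h)$ and has at most two intervals of monotonicity. Integration by parts therefore replaces the sum by an integral with error $O(\ln h)$. Removing the truncation at $1/h$ costs $O(1)$, because $\sigma\le h$. For $|y|>2\pi h^6$, the logarithm on the right of (\ref{disc}) has modulus at most $\ln(3+|y|)+\ln^+(1/|y-\im s|)$, so this range contributes $O(\ln h)$.
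\end{IEEEproof}

From now on, $\delta=h^{-2n-4}e^{-h}$. In the next lemma, the case $a=1$ serves Theorem \ref{T_dim} and the case $a=2$ serves Theorem \ref{T_ent}.

\begin{lemma}\label{L_nodes}
For each $a\in\{1,2\}$ there is a symmetric set $\Lambda\ni0$ of $N\le2h$ integers from $[-h^7,h^7]$ such that the function
\[
\Pi(s)=\prod_{k\in\Lambda}\frac{a\,(s-s_k)}{(s-1+a)(1+s_k)}
\]
satisfies
\begin{equation}\label{Pi}
|\Pi(s_k)|\le\delta\quad(k\in\mathbb Z),\qquad |\Pi'(s_k)|\ge h^{-O(1)}\delta\quad(k\in\Lambda).
\end{equation}
If $a=1$, then $N=\gamma h+O(\ln h)$. If $a=2$, then
\begin{equation}\label{vand}
\frac12\sum_{k\in\Lambda}\ln|\Pi'(s_k)|=\kappa h^2-Nh+O(h\ln h).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Apply Lemma \ref{L_disc} to $\sigma(y)=\frac h2\rho_\lambda(y/a)$, whose mass is $ah\lambda/2$. At $s=-1$, formula (\ref{disc}) gives
\[
b:=\sum_{k\in\Lambda}\ln\frac{|1+s_k|}{a}=\frac{ah}{2}I_{2/a}(\lambda)+O(\ln h).
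\]
If $k\notin\Lambda$, then (\ref{pot}) is an equality at $x=\omega_k/a$, and (\ref{disc}) at $s=s_k$ gives $\ln|\Pi(s_k)|=-b+O(\ln h)$. If $k\in\Lambda$, the same two formulas give $\ln|\Pi'(s_k)|\ge-b-O(\ln h)$. The errors are uniform in $\lambda\in[1,2]$.

Choose $\lambda=\lambda_*+C_0h^{-1}\ln h$ for $a=1$, and $\lambda=e/2+C_0h^{-1}\ln h$ for $a=2$. Then $b=h+O(\ln h)$, and (\ref{Pi}) holds if the constant $C_0$ is large enough.

Let $a=2$. Sum (\ref{disc}) over $s=s_k$, $k\in\Lambda$. Then use it again at $s=1+iy$ and integrate against $\sigma$. By (\ref{energy}),
\[
\sum_{k\ne l}\ln|s_k-s_l|=\iint\ln|y-y'|\,\sigma(y)\sigma(y')\,dy\,dy'+O(h\ln h)=N^2\ln2+2\kappa h^2+O(h\ln h).
\]
Subtracting $N^2\ln2+2Nb$ from the left side gives $\sum_k\ln|\Pi'(s_k)|$, which proves (\ref{vand}).
\end{IEEEproof}

\begin{lemma}\label{L_rob}
Let $\Pi$ be as in Lemma \ref{L_nodes}, and let $\hat\mu\in\Ph$. One controller of the form (\ref{y}), (\ref{control}) exponentially stabilizes every $\mu\in\Ph$ with
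\begin{equation}\label{rob}
\left\Vert\frac{\Pi\,(m_\mu-\hat m)}{s+1}\right\Vert_\infty\le h^{-2n-2}\,\hat m(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\alpha=1/h$ if $a=1$ and $\alpha=1$ if $a=2$, and let
\[
Y(s)=\frac1{s+1}\prod_{k\in\Lambda}\frac{s+s_k}{s+\alpha}.
\]
Since $\Lambda$ is symmetric and $N\le2h$, we have $|Y|/Y(1)\le2e^2|\Pi|/|s+1|$ on the imaginary axis. The unstable eigenvalues lie in $[0,1]$. On this interval $Y\hat m$ is positive and nonincreasing, and the $j$th derivative of $\ln(Y\hat m)$ is $O(h^{j+1})$. So the derivatives of $1/(Y\hat m)$ of order less than $n$ are $O(h^{2n})/(Y(1)\hat m(1))$ there.

Let $n'$ be the number of unstable eigenvalues, counted with multiplicity. Interpolate $1/(Y\hat m)$ at them by a function $T$ equal to a polynomial of degree less than $n'$ divided by $(s+1)^{n'-1}$. The nodes are fixed, so $\Vert T\Vert_\infty=O(h^{2n})/(Y(1)\hat m(1))$. For $\phi=YT$, condition (\ref{rob}) gives $\Vert\phi\,(m_\mu-\hat m)\Vert_\infty=O(h^{-2})$, and Lemma \ref{L_red} applies.
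\end{IEEEproof}

We will verify (\ref{rob}) by a sampling formula. Let $f(s)=\int_0^he^{(1-s)\tau}d\nu(\tau)$, where $\nu$ has total variation at most $3$. Let $W$ be rational, vanishing at infinity, with no poles on $\re s=1$. Then
\begin{equation}\label{samp}
\frac{W(s)f(s)}{E(s)}=W_f(s)+\sum_{k\in\mathbb Z}\frac{W(s_k)f(s_k)}{h\,(s-s_k)},
\end{equation}
where $W_f$ is the sum of the principal parts of the left side at the poles of $W$. Indeed, $f/E$ is uniformly bounded on the boundaries of large squares whose horizontal sides pass midway between the $s_k$, so (\ref{samp}) follows from the residue theorem. Note that $|f(s_k)|\le3$. If $|W(s_k)|\le\delta/|s_k|$, then the series in (\ref{samp}) is $O(\delta)$ on the imaginary axis, by the Cauchy--Schwarz inequality.

\section{Limits of a single controller}

The variable $z=(s-1)/(s+1)$ maps $\mathbb C_+$ onto the unit disc, and we regard functions of $s$ as functions of $z$. Let $z_k$ be the image of $s_k$. Let $\Gamma$ be the circle $|z|=\varrho$, where $\varrho=1-h^{-2}$, and let $\langle\cdot\rangle$ be the mean over $\Gamma$ with respect to $\arg z$. On $\Gamma$ we have $|s|\le2h^2$. Jensen's formula gives
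\begin{equation}\label{jensen}
\langle\ln|s-\zeta|\rangle=\ln|1+\zeta|+O(h^{-2})\quad(\re\zeta\ge0),\qquad \langle\ln|E|\rangle=h+O(1).
\end{equation}
For the second relation, write $\langle\ln|E|\rangle=\ln(2h\varrho)+\sum_{k\ne0}\ln^+(\varrho/|z_k|)$. Here $\prod_{k\ne0}|z_k|^{-1}=h^{-1}\sinh h$, and replacing $\varrho$ by $1$ changes the sum by at most $\sum_{k\neq0}\min\{2h^{-2},h^2k^{-2}\}=O(1)$.

For a complex sequence $c=(c_k)_{|k|\le h^7}$, put
\[
g_c(s)=E(s)\sum_k\frac{c_k}{s-s_k}=\int_0^he^{(1-s)\tau}\sum_kc_ke^{i\omega_k\tau}\,d\tau .
\]
Then $g_c(s_k)=hc_k$. Call $c$ \emph{admissible} if $c_{-k}=\bar c_k$, $\sum|c_k|\le1$ and $g_c(0)=0$. In that case $|g_c|\le e^h$ in $\mathbb C_+$, and
\[
d\mu_c(\tau)=\frac{e^\tau}{e^h-1}\Big(1+\sum_kc_ke^{i\omega_k\tau}\Big)d\tau
\]
belongs to $\Ph$. Its transform is $m_c=\big(E/(s-1)+g_c\big)/(e^h-1)$.

Throughout this section, a controller is fixed, and $\mathcal S$ is the set of admissible $c$ for which it stabilizes $\mu_c$. We assume that $\mathcal S$ is not empty.

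\begin{lemma}\label{L_pois}
There is a polynomial $P(s,w)=\sum_{j=0}^ra_j(s)w^j$, with coefficients holomorphic in $\mathbb C_+$, such that $P(s,g_c(s))$ has no zeros in $\mathbb C_+$ for $c\in\mathcal S$. Let $Z(s)$ be the set of its at most $r$ roots, and let $D_c(s)=\dist(g_c(s),Z(s))$. Then
\begin{equation}\label{pois}
\langle\ln D_c\rangle\le\ln2h\qquad(c\in\mathcal S).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $G=(sI-A)^{-1}B$ and $L=CG$. For $c\in\mathcal S$, the blocks of (\ref{block}) show that
\[
S_c=(I+m_cL)^{-1},\qquad R_c=S_cL,\qquad m_cGS_c
\]
are holomorphic. Put $P_c(s,w)=\det\big(I+(w-g_c)R_c/(e^h-1)\big)$. Then
\[
P_c(s,w)=\det S_c\cdot\det\left(I+\frac{E/(s-1)+w}{e^h-1}\,L\right).
\]
Consequently $P_c(s,g_{c'})P_{c'}(s,g_c)=1$ for $c,c'\in\mathcal S$, and the polynomials $P_c$ differ by zero-free holomorphic factors. Take any one of them as $P$. Then $D_c=(e^h-1)/\operatorname{spr}R_c$, where $\operatorname{spr}$ is the spectral radius.

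By stabilizability, $G$ has a pole at $s=1$. Since $m_c(1)>0$, the matrix $S_c(1)=I-m_c(1)R_c(1)$ is singular. Therefore
\[
\operatorname{spr}R_c(1)\ge\frac1{m_c(1)}\ge\frac{e^h-1}{2h}.
\]
The function $\ln\operatorname{spr}R_c$ is subharmonic, being the decreasing limit of $2^{-j}\ln\Vert R_c^{2^j}\Vert$. The sub-mean inequality gives (\ref{pois}).
\end{IEEEproof}

Let $X$ be the real Euclidean space of sequences $(c_k)_{|k|\le h^7}$ with $c_{-k}=\bar c_k$ and $g_c(0)=g_c(1)=0$. Its complexification $X_{\mathbb C}$ is obtained by dropping the first condition.

Inequality (\ref{pois}) could hold merely because $D_c$ is extremely small on a very short arc that depends on $c$. The next lemma excludes this.

\begin{lemma}\label{L_rig}
There is an integer $J$, depending only on $r$, with the following property. If $\mathcal S\cap X$ contains $J$ points at mutual distances at least $e^{-h}$, then $D_c\ge\exp(-h^{O(1)})$ on $\Gamma$ for all $c\in\mathcal S\cap X$.
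\end{lemma}

\begin{IEEEproof}
We work in the $z$-disc. Normalize $P$ by a constant so that $P(s,w)=1$ at $s=1$, $w=0$. For $c\in\mathcal S\cap X$, the function $U_c=\ln|P(s,g_c)|$ is harmonic and vanishes at $z=0$. It lies below the subharmonic function
\[
\psi=\ln\max_j|a_j|+rh+\ln(r+1).
\]
Denote the $J$ points by $c^1,\dots,c^J$, and write $U_i=U_{c^i}$. Lagrange interpolation in $w$ shows that, for every set $\mathcal I$ of $r+1$ indices,
\begin{equation}\label{lagr}
\psi\le\max_{i\in\mathcal I}U_i+\mathcal E,\qquad
\mathcal E=O(h)+\sum_{1\le i<j\le J}\ln^+\frac1{|g_{c^i-c^j}|},\qquad \mathcal E>0 .
\end{equation}

\emph{Step 1: the area integral of $\mathcal E$ is at most $h^{O(1)}$.} For $c=c^i-c^j$, some $k$ has $|g_c(s_k)|\ge e^{-2h}$. So the nonnegative superharmonic function $\ln(2e^h/|g_c|)$ is $O(h)$ at $z_k$, where $1-|z_k|\ge h^{-13}$. Move $z_k$ to the origin by an automorphism of the disc, and apply the mean value inequality. The automorphism distorts areas by at most $h^{O(1)}$, which proves the claim.

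\emph{Step 2: a local estimate of the Riesz measure $\nu$ of $\psi$.} Here $C_1,C_2,\dots$ are absolute constants, and $t\mathcal D$ is the disc $\mathcal D$ dilated by $t$ about its center. Suppose that the closure of $4\mathcal D$ lies in the unit disc. Let $H$ be the least harmonic majorant of $\psi$ in $4\mathcal D$, let $\bar{\mathcal E}$ be the mean of $\mathcal E$ over $4\mathcal D$, and put $\Sigma=\nu(4\mathcal D)+\bar{\mathcal E}$.

The Green potential $H-\psi$ has mean at most $C_1\nu(4\mathcal D)$ over $4\mathcal D$. Hence $H-\psi+\mathcal E\le C_2\Sigma$ at some point of $\mathcal D$. By (\ref{lagr}), all but at most $r$ of the nonnegative harmonic functions $(H-U_i)/\Sigma$ are at most $C_2$ at that point. By Harnack's inequality, these functions and their scaled gradients are bounded on $2\mathcal D$ by an absolute constant.

Fix $\theta\in(0,1)$. If $J$ is large in terms of $r$ and $\theta$, compactness and the pigeonhole principle give $r+1$ of these functions that differ by at most $\theta$ on $2\mathcal D$. For one of the corresponding indices, (\ref{lagr}) yields $0\le\psi-U_i\le\theta\Sigma+\mathcal E$ on $2\mathcal D$. Integrate $\psi-U_i$ against the Laplacian of a cutoff function that equals $1$ on $\mathcal D$ and is supported in $2\mathcal D$. The result is
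\begin{equation}\label{doub}
\nu(\mathcal D)\le C_3\theta\,\nu(4\mathcal D)+C_3\bar{\mathcal E}.
\end{equation}

\emph{Step 3: a global estimate.} Let $M$ be the supremum of $t^2\nu(\mathcal D)$ over discs $\mathcal D$ of any radius $t$ such that $2\mathcal D\subset\{|z|<1-h^{-2}/4\}$. It is finite. Cover such a disc by an absolutely bounded number of discs $\mathcal D'$ of radius $t/8$ centered in it. Each $4\mathcal D'$ is among the discs that define $M$. So (\ref{doub}) gives $M\le C_4\theta M+C_4\int\mathcal E$. Choose $\theta$ with $C_4\theta\le1/2$; this fixes $J$. By Step 1, $M\le h^{O(1)}$. Hence the disc $\mathcal D_*=\{|z|<1-h^{-2}/2\}$ has $\nu(\mathcal D_*)\le h^{O(1)}$.

\emph{Step 4: conclusion.} Return to Step 2 with $4\mathcal D=\mathcal D_*$. Now $\Sigma\le h^{O(1)}$. Since every $U_i$ vanishes at the origin, $H\le h^{O(1)}$ at the origin. For any $c\in\mathcal S\cap X$, Harnack's inequality applied to $H-U_c\ge0$ then gives $\psi-U_c\le h^{O(1)}$ on $\Gamma$. If $D_c\le1$ at a point of $\Gamma$, the mean value inequality in $w$ gives $e^{U_c}\le D_c\,e^{\psi+O(h)}$ there. The lemma follows.
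\end{IEEEproof}

We next construct perturbations that vanish at prescribed points and are large on average. The bound is the one obtained when all the points are at the origin, which is the case of moments.

\begin{lemma}\label{L_ext}
Let $h/2\le K\le h$. Let $\zeta_1,\dots,\zeta_K$ satisfy $\re\zeta_j\ge0$ and $|\zeta_j|\le2h^2$. There is a complex sequence $c$ with $\Vert c\Vert\le1$ such that $g_c(\zeta_j)=0$ for all $j$ and
\[
\langle\ln|g_c|\rangle\ge h-\frac h2I_2(2K/h)-O(\ln h).
\]
\end{lemma}

\begin{IEEEproof}
Put $\lambda=2K/h$, $\alpha_j=\max\{1,\re\zeta_j\}$, $\beta_j=\im\zeta_j$, and
\[
\sigma(y)=\frac1\lambda\sum_{j=1}^K\frac1{\alpha_j}\,\rho_\lambda\Big(\frac{y-\beta_j}{\alpha_j}\Big).
\]
This density has mass $K$. It is at most $h/(2\pi)$ and is $O(h^5)/(1+y^2)$. Take $\Lambda$ from Lemma \ref{L_disc}, adding $O(1)$ integers so that $N>K$. Partial fractions show that
\[
g(s)=E(s)\,\frac{\prod_j(s-\zeta_j)}{\prod_{k\in\Lambda}(s-s_k)}
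\]
equals $g_c$ for the sequence supported on $\Lambda$ with $c_k=\prod_j(s_k-\zeta_j)\big/\prod_{l\ne k}(s_k-s_l)$. By (\ref{disc}) and (\ref{pot}),
\[
\sum_{l\ne k}\ln|s_k-s_l|\ge\sum_j\ln|\alpha_j+i(\omega_k-\beta_j)|-O(\ln h)\ge\sum_j\ln|s_k-\zeta_j|-O(\ln h).
\]
Thus $\Vert c\Vert\le h^{O(1)}$.

Since $\rho_\lambda$ is even and the logarithm is concave,
\[
\int\ln|2+i(\beta_j+\alpha_jy)|\,\rho_\lambda(y)\,dy
\le\frac12\int\ln(4+\beta_j^2+\alpha_j^2y^2)\,\rho_\lambda(y)\,dy
\le I_2(\lambda)+\lambda\ln|1+\zeta_j| .
\]
The last step uses $4+\beta_j^2+\alpha_j^2y^2\le(4+y^2)(\alpha_j^2+\beta_j^2)\le(4+y^2)|1+\zeta_j|^2$. Now (\ref{disc}) at $s=-1$ gives
\[
\sum_{k\in\Lambda}\ln|1+s_k|\le\frac h2I_2(\lambda)+\sum_j\ln|1+\zeta_j|+O(\ln h).
\]
Together with (\ref{jensen}), this is the required bound for $g$. Scaling $c$ into the unit ball costs $O(\ln h)$.
\end{IEEEproof}

\begin{lemma}\label{L_thin}
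Put $\ell=\sqrt{h\ln h}$, $\varepsilon=e^{-\ell}$ and $K=\lfloor\gamma h-\ell\rfloor$. The set $\mathcal S\cap X$ lies within distance $7h\varepsilon$ of a union of $h^{O(h)}$ affine subspaces of codimension $K$ in $X$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal T$ be a maximal $\varepsilon$-separated subset of $\mathcal S\cap X$. It has at most $\exp(h^8)$ points. If it has fewer than $J$, pass a subspace through each of them. Otherwise Lemma \ref{L_rig} applies.

For $\zeta\in\Gamma$, let $e_\zeta$ be the functional $c'\mapsto g_{c'}(\zeta)$ on $X_{\mathbb C}$. Its norm is at most $e^{2h}$. For $c\in\mathcal T$, put $v_c(\zeta)=e_\zeta/D_c(\zeta)$.

Take any $K-1$ points of $\Gamma$. Apply Lemma \ref{L_ext} to them together with $s=0$ and $s=1$. This gives $c'\in X_{\mathbb C}$ with $\Vert c'\Vert\le1$, annihilated by their $K-1$ functionals. Since $I_2(2\gamma)=2$ and $I_2'\ge\ln3$, inequality (\ref{pois}) yields
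\[
\Big\langle\ln\frac{|g_{c'}|}{D_c}\Big\rangle\ge(\ell-1)\ln3-O(\ln h)\ge\ell+1 .
\]
By Lemma \ref{L_rig}, the integrand is at most $h^{O(1)}$. So it exceeds $\ell$ on a part of $\Gamma$ of relative length at least $h^{-O(1)}$. On that part, $v_c(\zeta)$ is at distance at least $1/\varepsilon$ from the span of the $K-1$ functionals.

Draw $\lceil h^{C_0}\rceil$ independent uniform points on $\Gamma$, where $C_0$ is a large constant. Fix $c\in\mathcal T$ and condition on $K-1$ of the points. The probability that none of the others has the distance property just described is at most $\exp(-h^{C_0-O(1)})$. By a union bound, there is a grid of $h^{O(1)}$ points that contains such a point for every $c\in\mathcal T$ and every choice of $K-1$ grid points.

For each $c\in\mathcal T$, choose grid points $\zeta_1,\dots,\zeta_K$ that maximize the Gram determinant of the $v_c(\zeta_j)$. The maximum is positive, because independent functionals can be picked one at a time. By maximality, each $v_c(\zeta_j)$ is at distance at least $1/\varepsilon$ from the span of the others. In particular $\exp(-h^{O(1)})\le D_c(\zeta_j)\le e^{2h}$.

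Label $c$ by the points $\zeta_j$, by an element of each $Z(\zeta_j)$ nearest to $g_c(\zeta_j)$, and by the integers $\lfloor\ln D_c(\zeta_j)\rfloor$. There are $h^{O(h)}$ labels. If $c$ and $\tilde c$ have the same label, then
\[
|g_{\tilde c-c}(\zeta_j)|\le D_c(\zeta_j)+D_{\tilde c}(\zeta_j)\le4D_c(\zeta_j)\qquad(j=1,\dots,K).
\]
Let $\Omega$ be the orthogonal projection of $X_{\mathbb C}$ whose kernel is the common kernel of the $v_c(\zeta_j)$. It has rank $K$. The basis of its range dual to the $v_c(\zeta_j)$ consists of vectors of norm at most $\varepsilon$. Hence $\Vert\Omega(\tilde c-c)\Vert\le4K\varepsilon$.

Write $\Omega$ in an orthonormal basis of $X$. The real symmetric matrix $\Omega+\bar\Omega\ge\Omega$ has $K$ eigenvalues not less than $1$, and its quadratic form on $X$ is $2\Vert\Omega\,\cdot\Vert^2$. So the projection of $\tilde c-c$ on the corresponding $K$ eigenvectors has norm at most $4\sqrt2K\varepsilon\le6h\varepsilon$. Thus all points with one label lie within $6h\varepsilon$ of one affine subspace of codimension $K$. Every point of $\mathcal S\cap X$ is within $\varepsilon$ of $\mathcal T$, which completes the proof.
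\end{IEEEproof}

\section{Information needed for stabilization}

\subsection{Continuous descriptions}

We use the Gaussian waist theorem of Gromov \cite{grom}; see also \cite{klar}. \emph{Let $d\le q$, and let $\Psi:\mathbb R^q\to\mathbb R^d$ be continuous. Then $\Psi$ has a level set such that, for every $t>0$, the standard Gaussian measure of its $t$-neighborhood is at least that of the centered ball of radius $t$ in $\mathbb R^d$.}

\begin{theorem}\label{T_dim}
Let Assumption \ref{A} hold, and let $h$ be large enough.
\begin{enumerate}
\item The first $d$ moments of $\mu$ are sufficient for some $d\le\gamma ph+O(\ln h)$. The controllers can be taken of the form (\ref{y}), (\ref{control}), and they stabilize exponentially.
\item If $\Phi:\Ph\to\mathbb R^d$ is sufficient and is continuous in the total variation norm, then $d\ge\gamma ph-O(\sqrt{h\ln h})$.
\end{enumerate}
\end{theorem}

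\begin{IEEEproof}
1) Use Lemma \ref{L_nodes} with $a=1$, and put $d=N$. Among all distributions with given first $N$ moments, choose $\hat\mu$ such that $\hat m(1)$ is at least half the supremum of $m_\mu(1)$. For any $\mu$ with these moments, put $f=(m_\mu-\hat m)/\hat m(1)$. This function has the form required in (\ref{samp}), with $d\nu=e^{-\tau}d(\mu-\hat\mu)/\hat m(1)$. It vanishes at $s=0$ to order at least $N+1$.

Take $W=\Pi/s$. Its only pole is at $0$ and has order $N+1$, so $W_f=0$. By (\ref{Pi}) and (\ref{samp}), on the imaginary axis
\[
\left|\frac{\Pi f}{s+1}\right|\le|Wf|=|E|\,O(\delta)=O(h^{-2n-4}).
\]
Thus (\ref{rob}) holds, and Lemma \ref{L_rob} provides the controller.

2) We may assume $1\le d\le h$. Every $c\in X$ with $\Vert c\Vert\le h^{-4}$ is admissible. Define $\Psi(h^8c)=\Phi(\mu_c)$ for these $c$. Extend $\Psi$ from the ball of radius $h^4$ to all of $X$ by radial retraction. Let $\ell$, $\varepsilon$ and $K$ be as in Lemma \ref{L_thin}. By the waist theorem, the $\varepsilon$-neighborhood of some level set of $\Psi$ has Gaussian measure at least $(\varepsilon/h)^d$.

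Since $\dim X\le2h^7$, the neighborhood of the part of this level set outside the ball has measure at most $\exp(-h^7)$. The part inside the ball corresponds to distributions stabilized by one controller. By Lemma \ref{L_thin}, its neighborhood lies within $8h^9\varepsilon$ of $h^{O(h)}$ affine subspaces of codimension $K$. The $t$-neighborhood of such a subspace has Gaussian measure at most $t^K$. Therefore
\[
(\varepsilon/h)^d\le h^{O(h)}(8h^9\varepsilon)^K+\exp(-h^7).
\]
The last term is less than half the left side. Taking logarithms gives $(K-d)\ell\le O(h\ln h)$, so $d\ge\gamma h-O(\ell)$.
\end{IEEEproof}

Solving the two bounds for $h$ turns the theorem into a statement about the delay margin.

\begin{corollary}
Under Assumption \ref{A}, the supremum of the $h$ for which the first $d$ moments are sufficient is
\[
\frac{d}{\gamma p}+O\big(\sqrt{d\ln d}\big)\qquad(d\to\infty),\qquad \frac1\gamma=1.168\ldots
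\]
The same formula holds for the supremum of the $h$ for which some continuous map into $\mathbb R^d$ is sufficient.
\end{corollary}

\subsection{Finite descriptions}

Without continuity, one real number can encode any finite amount of data, so the natural quantity is the number of values. Let $\mathcal N(h)$ be the least number of controllers such that every $\mu\in\Ph$ is stabilized by at least one of them.

\begin{theorem}\label{T_ent}
Under Assumption \ref{A},
\[
\ln\mathcal N(h)=\frac{e^2+4}{16}\,(ph)^2+O(h\ln h).
\]
\end{theorem}

\begin{IEEEproof}
Use Lemma \ref{L_nodes} with $a=2$. Then $\Pi=\prod_{k\in\Lambda}(z-z_k)$. For $k\in\Lambda$, put $\Pi_k=\prod_{l\ne k}|z_k-z_l|$, and let $V=\prod_{k<l}|z_k-z_l|$. By (\ref{Pi}) and (\ref{vand}),
\begin{equation}\label{V}
\Pi_k\ge h^{-O(1)}\delta,\qquad \prod_k\Pi_k=V^2,\qquad \ln V=\kappa h^2-Nh+O(h\ln h).
\end{equation}
Volumes of sets of real polynomials in $z$ are taken in coefficient space. Consider the evaluation of real polynomials of degree less than $j$ on a conjugation-invariant set of $j$ points. In real coordinates, its Jacobian is the modulus of the Vandermonde determinant, up to a factor $2^{O(j)}$.

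\emph{Upper bound.} For $\mu\in\Ph$, choose the integer $j\in[0,h]$ such that $f=e^jm_\mu$ has $1/e<f(1)\le1$. Formula (\ref{samp}) with $W=\Pi/(s+1)$ reads
\begin{equation}\label{exp2}
\frac{\Pi f}{(s+1)E}=\frac{q_\mu(z)}{s+1}+\sum_{k\notin\Lambda}\frac{\Pi(s_k)f(s_k)}{h(s_k+1)(s-s_k)},
\end{equation}
where $q_\mu$ is a real polynomial of degree at most $N$. Letting $s\to-1$ shows that its coefficient of $z^N$ is $f(-1)/E(-1)$, of modulus at most $2$. Letting $s\to s_k$ and using (\ref{V}) shows that $|q_\mu(z_k)|\le h^{O(1)}\Pi_k$ for $k\in\Lambda$.

Partition the coefficient space into cubes of side $\delta$, and label $\mu$ by $j$ and by the cube containing $q_\mu$. Every polynomial $q$ in an occupied cube has $|q(z_k)|\le h^{O(1)}\Pi_k$, and its coefficient of $z^N$ has modulus at most $3$. These conditions define a set of volume at most $h^{O(h)}V$. So the number of labels is at most
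\[
h^{O(h)}\,V\delta^{-N-1}=\exp\big(\kappa h^2+O(h\ln h)\big).
\]
If $\mu$ and $\hat\mu$ share a label, then (\ref{exp2}) gives
\[
\left\Vert\frac{\Pi\,(f-\hat f)}{s+1}\right\Vert_\infty=O(e^hN\delta)=O(h^{-2n-3}).
\]
By Lemma \ref{L_rob}, one controller per label is enough.

\emph{Lower bound.} Write $N=2l+1$. Let $\mathcal K$ be the set of real polynomials $q$ of degree less than $2l$ such that $|q(z_k)|\le h^{-8}\Pi_k$ for $k\in\Lambda\setminus\{0\}$. These nodes have Vandermonde modulus $V/\Pi_0$, so $\mathcal K$ has volume at least $h^{-O(h)}V$. For $q\in\mathcal K$, partial fractions give
\[
\frac{E\,(1-z^2)\,q}{\Pi}=g_c,\qquad |c_k|=\frac{2|s_k|\,|q(z_k)|}{\Pi_k}\quad(k\in\Lambda),
\]
with $c_k=0$ outside $\Lambda$. The sequence $c$ is admissible. Indeed, $\sum_{k\ne0}|c_k|\le1/2$, and $g_c(0)=0$ means $\sum c_k/s_k=0$, whence $|c_0|\le1/2$. Lagrange interpolation on all $N$ nodes also gives $|q|\le N2^N$ on $\Gamma$.

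Fix a controller, and put $Z'=\Pi Z/(E(1-z^2))$. By (\ref{pois}) and (\ref{jensen}), every $q\in\mathcal K$ whose distribution it stabilizes belongs to the measurable set
\[
\mathcal K'=\big\{q\in\mathcal K:\ \langle\ln\dist(q,Z')\rangle\le-h+2\ln h\big\}.
\]
Draw independent uniform points $\zeta_1,\dots,\zeta_l$ on the circle $|z|=\varrho$. Let $\mathcal V$ be the Vandermonde modulus of these points and their conjugates. Then $\mathbb E\ln\mathcal V=\binom{2l}{2}\ln\varrho=O(1)$. Put $\alpha=2-1/h$. For $q\in\mathcal K'$, Jensen's inequality gives
\[
\mathbb E\Big[\mathcal V\prod_{j=1}^l\dist\big(q(\zeta_j),Z'(\zeta_j)\big)^{-\alpha}\Big]\ge\exp\big(Nh-O(h\ln h)\big).
\]
Integrate over $q\in\mathcal K'$. For fixed $\zeta_j$, change variables to $w_j=q(\zeta_j)$; the Jacobian absorbs $\mathcal V$. Since $Z'$ has at most $r$ points,
\[
\int_{|w|\le N2^N}\dist(w,Z')^{-\alpha}\,d^2w\le2\pi rh\,(N2^N)^{1/h}=O(h).
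\]
Hence $\mathcal K'$ has volume at most $h^{O(h)}e^{-Nh}$. Covering $\mathcal K$ therefore takes at least $h^{-O(h)}Ve^{Nh}$ controllers, and (\ref{V}) completes the proof.
\end{IEEEproof}

\subsection{Special case: a scalar plant}

We compare Theorem \ref{T_dim} with the test of \cite[Theorem 1]{pono}. That test concerns the feedback $u=Fy$, with $y$ as in (\ref{y}). Let $Q$ be the kernel in (\ref{y}) computed from the true distribution. For $A=B=1$, the hypotheses of the test imply that, for some $\sigma>0$,
\begin{equation}\label{test}
1+m_\mu(1)F<0,\qquad 2F^2e^{\sigma h}\Vert\hat Q-Q\Vert_{L^2}^2<\sigma .
\end{equation}

\begin{corollary}\label{C_test}
Let $A=B=1$, and let $h$ be large enough. Suppose that $F$ and $\hat Q$ can be chosen from the first $d$ moments so that (\ref{test}) holds for every $\mu\in\Ph$. Then $d\ge\varepsilon_1e^{2h/3}$ with an absolute constant $\varepsilon_1>0$. The feedback (\ref{control}) needs only $\gamma h+O(\ln h)$ moments.
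\end{corollary}

\begin{IEEEproof}
Split $[h-1,h]$ into $d+2$ intervals of length $l=1/(d+2)$. There is a step function $\varphi$ on this partition, zero elsewhere, that is orthogonal to $1,\tau,\dots,\tau^d$ and has $\max|\varphi|=1$. The densities $1\pm\varphi$ on $[h-1,h]$ have the same first $d$ moments, so they receive the same $F$ and $\hat Q$. For both, (\ref{test}) gives $|F|>e^{h-1}$ and then $\Vert\hat Q-Q\Vert_{L^2}<e^{1-h}$.

Half the difference of their kernels at $\theta=-t$ is $v(t)=\int_t^he^{t-\tau}\varphi(\tau)\,d\tau$. Thus $\Vert v\Vert_{L^2}<e^{1-h}$ and $\varphi=v-v'$. Let $\chi$ be a half-wave of the sine on an interval where $|\varphi|=1$. Then
\[
\frac{2l}\pi=\Big|\int\varphi\chi\Big|=\Big|\int v\,(\chi+\chi')\Big|\le e^{1-h}\sqrt l\,\Big(1+\frac\pi l\Big),
\]
so $l^{3/2}=O(e^{-h})$. The last assertion is Theorem \ref{T_dim}.
\end{IEEEproof}

\section{Conclusions}

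For stabilizable plants whose unstable eigenvalues are real, with the largest equal to $p>0$, the information that LTI stabilization requires about a delay distribution has been found to leading order. It depends only on the product $ph$. Each additional moment extends the admissible delay range by about $1.168/p$ on average, and no continuous description does better asymptotically. Predictor feedback with a suitable filter attains this rate, and also the optimal number of bits to leading order.

The results concern stability alone. They give no useful bound on transients, and Theorem \ref{T_dim} treats the moments as exact. Different delay distributions in different input channels, and oscillatory unstable modes under a prescribed controllability margin, remain to be studied.

\end{document}
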